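# INDEX POLICIES AND THE NECESSITY OF CONSERVATION LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conservation laws are the standard sufficient condition for a stochastic scheduling problem to be solved by a priority-index policy. We prove converses. (i) Suppose that every linear objective is optimized by a priority policy. Suppose also either that the indices vary continuously with the objective, or that the system is a finite discounted Markov decision chain serving one class at a time, with optimality required from every state. Then some weighted sum of the performance measures is policy invariant. If this sum is unique up to scale, as in restless bandit problems with one play, then every set of classes obeys a conservation law, with coefficients of unrestricted sign and support, and these laws describe the convex hull of the achievable region. (ii) We give conditions under which the laws take the form of generalized conservation laws with nonnegative coefficients. For such chains, one is Whittle indexability under all rewards. (iii) Call an index rule *regular* if it is continuous and vanishes on exactly the classes of zero cost. In a work-conserving system, Niño-Mora's partial conservation laws hold if and only if some regular rule is optimal whenever its priorities have the prescribed structure. (iv) For any system whose performance measures have a positive lower bound, we determine the infimum of the worst-case ratios of regular rules, and show that an index of Klimov's type attains it.

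*Keywords:* Stochastic scheduling; index policies; conservation laws; restless bandits; achievable region; Borsuk–Ulam theorem

2020 Mathematics Subject Classification: Primary 90B36; Secondary 90C40, 55M20

## 1. Introduction

Many exactly solved stochastic scheduling problems are solved by a priority-index policy, the rules of Klimov [11] and Gittins [7] being the leading examples. The achievable region method traces such results to a common cause. For each set of classes, some weighted sum of performance measures is minimized by every policy that ranks that set as a block, and every linear objective can be assembled from such sums.

This idea was developed by Coffman and Mitrani [4] and by Shanthikumar and Yao [18]. The generalized conservation laws (GCL) of Bertsimas and Niño-Mora [2] imply *complete indexability*: an index policy is optimal for every linear objective. Niño-Mora [15] relaxed them to partial conservation laws (PCL), which cover a restricted range of objectives, and so obtained sufficient conditions for Whittle's [20] indexability of restless bandits. Glazebrook and Garbe [9] derived performance guarantees from laws that hold only approximately.

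These results run in one direction. They leave open whether the method can miss an index theorem, and whether an index devised by other means can carry a better guarantee. For an individual reward vector the method can indeed fail [15, Section 6.2]. We know of no general converse for families of objectives; see [16] for a review of the restless bandit literature.

Existing necessity results concern particular features of a model, such as delay costs [17], superprocesses [8] and switching costs [1]. Chen and Urgun [3] give axioms on preferences that lead to a bandit representation. The closest analogues of our results are combinatorial: the greedy algorithm is always optimal only on matroids [6], and on other independence systems its worst-case ratio is the rank quotient [13]. There the index is the weight itself, so the laws can be read off at zero–one weights. In scheduling the index is an unknown function of the objective, and the coefficients of the laws must be found.

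We make three contributions.

1. We show that complete indexability forces a complete system of conservation laws, with unrestricted coefficients, provided the performance measures satisfy at most one linear identity (Theorem 1). For finite discounted Markov systems that serve one class at a time, and are optimized from every state, nothing is assumed about the indices. For other systems we assume that the indices are continuous.
2. We identify conditions under which the laws have the GCL form (Corollaries 2 and 3). For Markov systems we also prove an approximate version, assuming that the classes of zero cost can be placed at one end of the ranking (Theorem 2).
3. We show that every regular index rule can be replaced by one from Klimov's adaptive-greedy algorithm without losing any convex guarantee (Theorem 3). This characterizes PCL in work-conserving systems (Corollary 4). It also gives an exact formula for the best approximation ratio of regular rules (Theorem 4).

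Our approach is to regard a conservation law as an objective at which many classes tie, and to force such ties topologically. Covering lemmas are used in a similar way in fair division [19], and the Borsuk–Ulam theorem limits continuous encodings in approximation theory [5]. That the worst case of a given index rule occurs at ties is familiar from [10] and [13].

Section 2 sets up the framework. Sections 3, 4 and 5 prove the three groups of results. Section 6 gives examples, and Section 7 concludes.

## 2. Scheduling systems and index rules

We use the setting of [15, Section 3], written in terms of costs. A system has job classes $N=\{1,\dots,n\}$, with $n\ge2$, and a set $\mathcal U$ of admissible policies. Policy $u$ has a performance vector $x(u)\in\mathbb R^n$, and these vectors form the *achievable region*. For a cost vector $c$, let

$$Z(c)=\inf\{c\cdot x(u):u\in\mathcal U\}.$$

Each string $\pi=(\pi_1,\dots,\pi_n)$ listing all the classes codes an admissible priority policy, with performance $x(\pi)$.

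A given system reads its strings in one of two ways. In the *forward* reading $\pi_1$ has top priority, which suits holding costs in queues. In the *reverse* reading $\pi_n$ has top priority. This suits bandits, where $x_i$ is the time spent on class $i$ and $c_i$ is the shortfall of its reward from a reference level.

We say that $\pi$ *begins with* $S$ if $\{\pi_1,\dots,\pi_{|S|}\}=S$. It is *sorted by* $g\in\mathbb R^n$ if $g_{\pi_1}\ge\dots\ge g_{\pi_n}$. An *index rule* is a map $c\mapsto\gamma(c)\in\mathbb R^n$, and it *prescribes* every string sorted by $\gamma(c)$.

**Definition 1.** (*Indexability.*) A system is *completely indexable* if every $c\in\mathbb R^n$ has an optimal string. It is *continuously indexable* if some continuous index rule on $\mathbb R^n$ prescribes only optimal strings.

**Definition 2.** (*Conservation laws.*) A vector $A$ is an *invariant* if $A\cdot x(u)$ does not depend on $u$. It is a *conservation law for* $S$ if

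$$A\cdot x(\pi)=Z(A)\quad\text{whenever $\pi$ begins with $S$}.$$

The law is *standard* if $A$ is nonzero, nonnegative and vanishes outside $S$. It is *strict* if it is also positive throughout $S$.

A system is *work conserving* if it has a strictly positive invariant. In the reverse reading, the PCL of [15, Definition 2] for a set system $(N,\mathcal F)$ require work conservation and a strict law for each nonempty $S\in\mathcal F^c=\{N\setminus H:H\in\mathcal F\}$. The GCL are the case $\mathcal F=2^N$, and we use that name in either reading.

### 2.1. Markov systems

A *Markov system* has finitely many states. In state $s$ one class from a nonempty set $N(s)$ must be served, and each class is available in some state. Serving $i$ contributes a vector $r(s,i)\in\mathbb R^n$ and moves the state according to a kernel $P_i$. All nonanticipative policies are admissible, and a priority policy serves the available class of top priority.

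The performance $x(u)$ is the expected sum of the contributions, discounted by $0<\beta<1$. The initial distribution gives every state positive probability, so optimality means optimality from every state.

We speak of *time measures* when $r(s,i)$ is the $i$th unit vector. A restless bandit problem with one play per period is of this kind. Its classes are the project states, and passive rewards can be absorbed into active ones as in [15, Section 4].

Let $V(s,c)$ be the optimal cost from $s$, and define the *gap*

$$G(s,i,c)=c\cdot r(s,i)+\beta P_iV(s,c)-V(s,c)\ge0.$$

It is continuous in $c$. We use two standard facts. A stationary deterministic policy that is within $\eta$ of the optimum from every state uses only actions with gap at most $\eta$. A policy that uses only such actions is within $\eta/(1-\beta)$ of the optimum from every state.

### 2.2. Two lemmas

Suppose that for each nonempty $S$ we are given a nonzero vector $A^S\ge0$ vanishing outside $S$, and put $A^\emptyset=0$. For $g\ge0$, define

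$$\rho(g)=\int_0^\infty A^{\{i:g_i>t\}}\,dt.\tag{2.1}$$

The nonempty sets in (2.1) are the *level sets* of $g$. A string sorted by $g$ begins with each of them.

The *adaptive-greedy rule* $\gamma^A$ is defined on $c\ge0$ by the algorithm in the Appendix. The next lemma is essentially contained in [2] and [11].

**Lemma 1.** *We have $c=\rho(\gamma^A(c))$ for all $c\ge0$. If each $A^S$ has support $S$, then $\gamma^A$ is continuous and $\operatorname{supp}\gamma^A(c)=\operatorname{supp}c$.*

*Proof.* The residual in the algorithm stays nonnegative and vanishes outside the current set. Hence $c=\sum_k y_kA^{S_k}$, which is (2.1) for the output vector.

Now suppose that each $A^S$ has support $S$. If $g$ has support $S\neq\emptyset$ and least positive entry $m$, then

$$\rho(g)=mA^S+\rho(g-m\mathbf 1_S).$$

Thus $\rho(g)$ has support $S$, and $m=\min_{i\in S}\rho(g)_i/A_i^S$. By induction on $|S|$, the vector $\rho(g)$ determines $g$. So $\rho$ is a bijection of $\mathbb R^n_+$ with inverse $\gamma^A$. It is linear on each cone of vectors that sort a given string. Its inverse is therefore linear on each of finitely many closed cones, and is continuous. ∎

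Let $\Delta_S$ be the simplex of probability vectors vanishing outside $S$. We need the Knaster–Kuratowski–Mazurkiewicz lemma [12] and its well-known dual form.

**Lemma 2.** *Let closed sets $F_i$, $i\in S$, cover $\Delta_S$. They have a common point under either of the following conditions:*

(a) *each $c\in\Delta_S$ lies in $F_i$ for some $i\in\operatorname{supp}c$;*

(b) *each $F_i$ contains all $c\in\Delta_S$ with $c_i=0$.*

*Proof.* Otherwise the normalized vector of distances from $c$ to the sets $F_i$ defines a continuous self-map of $\Delta_S$. Under (a) this map has no fixed point, contrary to Brouwer's theorem. Under (b) it sends $\Delta_S$ into its boundary and each face into itself, which would make the boundary contractible. ∎

We also use the Borsuk–Ulam theorem: a continuous map from the $k$-sphere to $\mathbb R^k$ takes the same value at some pair of antipodal points [14].

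## 3. Complete indexability and conservation laws

**Theorem 1.** (Necessity of conservation laws.) *Suppose that the system is continuously indexable, or that it is a completely indexable Markov system. Then it has a nonzero invariant $A^N$. If every invariant is a multiple of $A^N$, then there are vectors $A^S$, for $\emptyset\ne S\subsetneq N$, such that:*

(i) *$A^S$ is a conservation law for $S$ and is not an invariant;*

(ii) *every $c\in\mathbb R^n$ can be written, for some string $\pi$, as*

$$c=y_nA^N+\sum_{k=1}^{n-1}y_kA^{\{\pi_1,\dots,\pi_k\}},\qquad y_1,\dots,y_{n-1}\ge0;\tag{3.1}$$

(iii) *the convex hull of the achievable region is*

$$\{x:\ A^N\cdot x=Z(A^N),\quad A^S\cdot x\ge Z(A^S)\ \text{ for }\emptyset\ne S\subsetneq N\}.$$

*Conversely, a system with an invariant and conservation laws satisfying* (ii) *is completely indexable.*

*Proof.* The converse is immediate, since $\pi$ minimizes every term of (3.1).

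For the direct part, let $L$ be the space of invariants and $\Sigma$ the unit sphere of $L^\perp$. There is nothing to prove if $\dim L\ge2$, so assume that $\dim L\le1$.

Let $K_\pi$ be the closed convex cone of costs for which $\pi$ is optimal. A policy that both minimizes and maximizes an objective makes that objective invariant, so $K_\pi\cap(-K_\pi)=L$. The compact sets $C_\pi=K_\pi\cap\Sigma$ cover $\Sigma$, and none contains an antipodal pair. Choose $\delta>0$ such that

$$|a+b|>2\delta\quad\text{whenever $a$ and $b$ lie in the same }C_\pi.\tag{3.2}$$

*Step 1.* We construct a continuous $g:\Sigma\to\mathbb R^n$ with the following property:

(T) for each $c\in\Sigma$ there is $c'\in\Sigma$, with $|c'-c|\le\delta$, for which every string sorted by $g(c)$ is optimal.

In the continuously indexable case, take the index rule itself and $c'=c$.

In the Markov case, suppose first that the reading is forward. Each $c'\in\Sigma$ is the centre of an open ball, of radius at most $\delta$, that meets only those $C_\pi$ which contain $c'$. By compactness there is $\eta>0$ such that every open ball of radius $\eta$ in $\Sigma$ lies inside one of these balls. Put

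$$\varphi_\pi(c)=\bigl(\eta-\operatorname{dist}(c,C_\pi)\bigr)^+,$$

with $\varphi_\pi=0$ if $C_\pi$ is empty. For each $c$, at least one $\varphi_\pi(c)$ is positive. Moreover, all strings with $\varphi_\pi(c)>0$ are optimal for a common $c'\in\Sigma$ within $\delta$ of $c$.

Let $h^\pi_{\pi_k}=n+1-k$, and define

$$g_i(c)=\max_\pi\ \varphi_\pi(c)\,h_i^\pi.$$

Let $\sigma$ be sorted by $g(c)$, and suppose that it serves class $i$ in state $s$. Choose $\pi$ attaining the maximum that defines $g_i(c)$. Then $\varphi_\pi(c)>0$, and for every $j\in N(s)$,

$$\varphi_\pi(c)h_j^\pi\le g_j(c)\le g_i(c)=\varphi_\pi(c)h_i^\pi.$$

So $\pi$ also serves $i$ in state $s$, which gives $G(s,i,c')=0$. This holds in every state, so $\sigma$ is optimal for $c'$.

In the reverse reading, take $h^\pi_{\pi_k}=k$ and replace the resulting $g$ by $-g$.

*Step 2.* By (T) and (3.2), no string is sorted by both $g(c)$ and $g(-c)$. In particular, $g(c)$ is never a constant vector. Subtracting its mean and normalizing gives a continuous map

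$$\hat g:\Sigma\to T=\Bigl\{z\in\mathbb R^n:\sum_i z_i=0,\ |z|=1\Bigr\},\qquad \hat g(c)\ne\hat g(-c).$$

If $L=\{0\}$, this maps an $(n-1)$-sphere into a vector space of dimension $n-1$, contradicting the Borsuk–Ulam theorem. Hence $L$ is spanned by a nonzero vector $A^N$.

Both $\Sigma$ and $T$ are now $(n-2)$-spheres. If $\hat g$ missed a point, stereographic projection from that point would again contradict the Borsuk–Ulam theorem. So $\hat g$ is onto.

Given $S$, choose $c$ for which $\hat g(c)$ is the centred and normalized indicator of $S$. The strings sorted by $g(c)$ are exactly those that begin with $S$. Taking $A^S=c'\in\Sigma$ from (T) proves (i).

*Step 3.* For $z\in T$ and $\pi$ sorted by $z$, put

$$\tau(z)=\sum_{k=1}^{n-1}(z_{\pi_k}-z_{\pi_{k+1}})A^{\{\pi_1,\dots,\pi_k\}}.$$

This does not depend on how ties are broken, so $\tau$ is continuous. The vector $\tau(z)$ is a nontrivial nonnegative combination of nonzero elements of $K_\pi\cap L^\perp$. That cone contains no line, so $\tau(z)$ is a nonzero element of it.

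Define $f:\Sigma\to\Sigma$ by $f(c)=\tau(\hat g(c))/|\tau(\hat g(c))|$. If $\pi$ is sorted by $g(c)$, then $f(c)$ and $c'$ both lie in $C_\pi$. By (3.2), $f(c)\ne-c$. Normalizing the segment from $c$ to $f(c)$ therefore gives a homotopy from the identity to $f$. A sphere is not contractible, so $f$ is onto. This proves (ii).

*Step 4.* The polyhedron in (iii) contains the achievable region. By (3.1), every linear function attains its minimum over this polyhedron at some $x(\pi)$. The polyhedron is therefore the convex hull of the vectors $x(\pi)$, which proves (iii). ∎

For bandit models the hypothesis on invariants holds automatically. In the next result the indices may depend in any way on the data of all the projects.

**Corollary 1.** (Restless bandits.) *Consider a Markov system with time measures that either has a class available in every state, or is a one-play restless bandit problem with at least two projects. It is completely indexable if and only if it has conservation laws satisfying* (i)–(iii) *of Theorem 1 with $A^N=\mathbf 1$.*

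*Proof.* The vector $\mathbf 1$ is an invariant. If $c$ is any invariant, then every policy is optimal for $c$ from every state.

In the first case, serving the permanently available class forever shows that $V(\cdot,c)$ is constant. In the second, always engaging project 1 shows that $V(\cdot,c)$ depends only on that project's state. The same holds for project 2, so $V(\cdot,c)$ is again constant. All gaps vanish, and hence $c_i=(1-\beta)V$ for every $i$. Theorem 1 now applies. ∎

The laws in Theorem 1 need not be standard (Section 6.2). They can be taken to be strict under the following conditions, which express the usual effect of preemptive priority on queue lengths.

**Assumption 1.** (i) *The value $x_i(\pi)$ does not depend on the order of the classes listed after $i$.*

(ii) *If $i$ is listed immediately before $j$, then interchanging them strictly increases $x_i$ and strictly decreases $x_j$.*

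**Corollary 2.** (Necessity of GCL.) *Under Assumption 1, a system is continuously indexable if and only if it satisfies GCL. For a Markov system satisfying Assumption 1, both properties are equivalent to complete indexability.*

*Proof.* Suppose that either indexability hypothesis holds. Let $v_k$ be the change in $x(\pi)$ when positions $k$ and $k+1$ are interchanged. It vanishes on $\pi_1,\dots,\pi_{k-1}$, is positive on $\pi_k$, and is negative on $\pi_{k+1}$. Thus $v_1,\dots,v_{n-1}$ are linearly independent, so $\dim L\le1$ and Theorem 1 applies.

Any two classes can occupy the last two positions. Since $A^N\cdot v_{n-1}=0$, all entries of $A^N$ have the same sign, and we may take them to be positive.

Fix $S$ and consider strings that begin with it. We have $A^S\cdot v_k=0$ for $k\ne|S|$. If $|S^c|\ge2$, taking $k=n-1$ shows that $A^S$ is proportional to $A^N$ on $S^c$; if $|S^c|=1$, this is trivial. Subtracting a multiple of $A^N$ leaves a nonzero law that vanishes outside $S$.

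If $|S|\ge2$, taking $k=|S|-1$ shows that its entries on $S$ have the same sign. They are positive because $A^S\cdot v_{|S|}\ge0$. So GCL hold.

Conversely, assume GCL. Write $c=tA^N+c^+$, where $t=\min_i c_i/A_i^N$. By Lemma 1, the rule $c\mapsto\gamma^A(c^+)$ is continuous and prescribes only optimal strings. ∎

## 4. Standard laws in Markov systems

We now drop both Assumption 1 and the hypothesis on invariants. In their place we require that the classes of zero cost can be listed last, in any order. The priorities may otherwise depend arbitrarily on the costs, and need only be approximately optimal.

**Theorem 2.** (Exact and approximate laws.) *Let $\varepsilon\ge0$. Suppose that a Markov system has the following property.*

(P) *For every nonzero $c\ge0$ there is an ordering of $\operatorname{supp}c$ such that every string starting with that ordering is within $\varepsilon\|c\|_1$ of the optimum from every state.*

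*Then there are vectors $A^S\in\Delta_S$ such that every string beginning with $S$ is within $\varepsilon/(1-\beta)$ of the optimum for $A^S$, from every state. For every $c\ge0$, the strings prescribed by $\gamma^A$ are within $\varepsilon\|c\|_1/(1-\beta)$ of the optimum from every state.*

*For $\varepsilon=0$, property* (P) *holds if and only if every nonempty set of classes has a standard conservation law.*

*Proof.* Fix $S$. For $c\in\Delta_S$, call an action *good* if its gap is at most $\varepsilon$. Every string described in (P) uses only good actions. We find $A^S\in\Delta_S$ for which every string beginning with $S$ does so too.

*Forward reading.* Let $F_i$ be the closed set of $c\in\Delta_S$ for which serving $i$ is good whenever $i$ is available. Each $c$ lies in $F_i$ for the first class $i$ of its ordering, and this class belongs to $\operatorname{supp}c$. Lemma 2(a) gives a point $A^S\in\bigcap_{i\in S}F_i$.

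For this cost, serving any available class of $S$ is good. If no class of $S$ is available, then any available class $j$ is good: in (P), place $j$ immediately after the ordering of $\operatorname{supp}A^S$.

*Reverse reading.* A class outside $\operatorname{supp}c$ is good whenever it is available, since (P) allows it to be placed last. Let $F_i$ be the closed set of $c\in\Delta_S$ for which serving $i$ is good in every state with $i\in N(s)\subseteq S$. Then $F_i$ contains every $c$ with $c_i=0$. If $c$ has support $S$, it lies in $F_i$ for the last class $i$ of its ordering.

Lemma 2(b) gives a point $A^S\in\bigcap_{i\in S}F_i$. For this cost, every available class outside $S$ is good. When no such class is available, every available class is good.

In both readings the first assertion follows from Section 2.1. Next, Lemma 1 gives $c=\sum_k y_kA^{S_k}$, with $y_k\ge0$ and $\sum_k y_k=\|c\|_1$. A prescribed string begins with each $S_k$ for which $y_k>0$. Its loss is convex and positively homogeneous in the cost vector, which gives the second assertion.

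Finally, if the $A^S$ are standard laws, the same decomposition proves (P) with $\varepsilon=0$. ∎

Two familiar properties imply (P). Consider time measures and the reverse reading, with rewards $R=-c$.

Call the system *interchangeable* if, whenever distinct classes $i$ and $j$ are available, serving either leaves the other available, and the two orders of service give the same state distribution. Classical one-play bandits are interchangeable.

Suppose instead that a class $*$ is always available. Call the system *Whittle indexable under all rewards* if the following holds. For each $(R_i)_{i\ne*}$ there are numbers $(\nu_i)_{i\ne*}$ such that, for every subsidy $R_*$, every ranking by decreasing $\nu_i$ is optimal, where $\nu_*=R_*$. The state may move in any way while $*$ is served.

**Corollary 3.** *An interchangeable Markov system with time measures is completely indexable if and only if every nonempty set of classes has a standard conservation law. Such laws also hold in every Markov system with time measures that is Whittle indexable under all rewards.*

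*Proof.* Standard laws imply complete indexability, because adding a multiple of the invariant $\mathbf 1$ makes any cost nonnegative.

For necessity, let $c\ge0$. It suffices to show that serving a class of zero cost is optimal whenever that class is available. Moving these classes to the end of an optimal string then proves (P) with $\varepsilon=0$.

*Interchangeable systems.* Let $c_i=0$, and let $\bar G$ be the largest gap of $i$, attained at $s$. If $\bar G>0$, some $j\ne i$ is optimal at $s$. Suppressing $c$, we have

$$V(s)\ge c_j+\beta^2P_jP_iV(s)-\beta\bar G,\qquad
\beta P_iV(s)\le\beta c_j+\beta^2P_iP_jV(s).$$

Subtraction gives $\bar G\le\beta\bar G-(1-\beta)c_j$, a contradiction.

*Whittle indexable systems.* A class of zero cost has the largest reward. If that class is $*$, serving it forever is optimal. Otherwise call it $i$. By continuity of the gaps, we may assume that $R_i$ is the unique largest reward.

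Raise the subsidy to a value $\nu<R_i$ so close to $R_i$ that

$$R_j+\frac{\beta R_i}{1-\beta}<\frac{\nu}{1-\beta}\qquad(j\ne i,*).$$

No such $j$ is then optimal in any state, so no such $j$ has the largest index. Nor does $*$, since serving it forever is suboptimal wherever $i$ is available. Hence $i$ has the largest index. It still does when the subsidy is lowered to its original value, so serving $i$ is optimal whenever possible. ∎

## 5. Partial conservation laws and the best index rule

We return to general systems, with no Markov structure and any number of servers.

**Definition 3.** (*Regular rules.*) An index rule $\gamma:\mathbb R^n_+\to\mathbb R^n_+$ is *regular* if it is continuous and $\operatorname{supp}\gamma(c)=\operatorname{supp}c$ for all $c$.

The $c\mu$ rule is regular. So is the Gittins rule, when rewards and indices are both measured downwards from the same reference level. A regular rule may be nonlinear, and each index may depend on all the costs and all the model parameters.

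A *guarantee* is a family of convex cones $K_\pi\subseteq\mathbb R^n_+$ containing the origin. Here $K_\pi$ consists of the costs for which $\pi$ is considered good enough. Since $Z$ is concave, exact optimality is a guarantee, and so is the bound $c\cdot x(\pi)\le\alpha Z(c)$ for any $\alpha>0$.

Let $\mathcal S$ be a family of nonempty sets. A rule $\gamma$ *meets the guarantee on* $\mathcal S$ if $c\in K_\pi$ whenever all level sets of $\gamma(c)$ belong to $\mathcal S$ and $\pi$ is sorted by $\gamma(c)$.

**Theorem 3.** (Reduction to adaptive-greedy indices.) *For every regular rule $\gamma$ there are vectors $A^S\ge0$, with $\operatorname{supp}A^S=S$, having the following property. If $\gamma$ meets a guarantee $(K_\pi)$ on a family $\mathcal S$, then*

$$A^S\in K_\pi\quad\text{whenever $S\in\mathcal S$ and $\pi$ begins with $S$}.\tag{5.1}$$

*Conversely, for any coefficients as in Section 2.2, condition* (5.1) *implies that $\gamma^A$ meets the guarantee on $\mathcal S$. Thus a single regular adaptive-greedy rule inherits all the guarantees of $\gamma$.*

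*Proof.* For $i\in S$, let

$$F_i=\{c\in\Delta_S:\gamma_i(c)=\max_j\gamma_j(c)\}.$$

By regularity these sets are closed and satisfy Lemma 2(a). Let $A^S$ be a common point. Then $\gamma(A^S)$ is a positive multiple of $\mathbf 1_S$, so $A^S$ has support $S$. The only level set of $\gamma(A^S)$ is $S$, and every string beginning with $S$ is prescribed. This gives (5.1).

Conversely, suppose that the level sets of $\gamma^A(c)$ lie in $\mathcal S$ and that $\pi$ is sorted by $\gamma^A(c)$. By Lemma 1 and (5.1), $c$ is a nonnegative combination of elements of $K_\pi$. Hence $c\in K_\pi$. ∎

**Corollary 4.** (Necessity of PCL.) *In the reverse reading, a work-conserving system satisfies PCL with respect to $(N,\mathcal F)$ if and only if some regular rule prescribes only optimal strings whenever its level sets belong to $\mathcal F^c$.*

*Proof.* Apply Theorem 3 to exact optimality, with $\mathcal S=\mathcal F^c\setminus\{\emptyset\}$. Condition (5.1) then says that each $A^S$, $S\in\mathcal S$, is a strict law. Given such laws, put $A^S=\mathbf 1_S$ for the remaining sets. The resulting rule is regular by Lemma 1. ∎

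Now suppose that all performance measures are bounded below by a positive constant. The *ratio* of a rule is the supremum of $c\cdot x(\pi)/Z(c)$ over nonzero $c\ge0$ and prescribed strings $\pi$.

Let $X$ be the convex hull of the achievable region. Let $X_S$ be the convex hull of the vectors $x(\pi)$ for which $\pi$ begins with $S$. Define

$$\alpha(S)=\min_{A\in\Delta_S}\ \max_{\bar x\in X_S}\frac{A\cdot\bar x}{Z(A)}.\tag{5.2}$$

The minimum exists because $Z$ is positive and upper semicontinuous on $\Delta_S$.

**Theorem 4.** (The best worst-case ratio.) *The infimum of the ratios of all regular rules is $\max_{S\neq\emptyset}\alpha(S)$. The adaptive-greedy rule built from minimizers in* (5.2), *which need not be regular, has ratio at most this value. Moreover,*

$$\alpha(S)=\sup_{\bar x\in X_S,\ z\in X}\ \min_{i\in S}\frac{\bar x_i}{z_i}.\tag{5.3}$$

*Proof.* If a regular rule has ratio $\alpha$, apply Theorem 3 to the cones

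$$K_\pi=\{c\ge0:c\cdot x(\pi)\le\alpha Z(c)\}.$$

Condition (5.1) gives $\alpha(S)\le\alpha$ for all $S$. The converse part of Theorem 3 gives the bound for the rule built from minimizers $A^S$.

Next replace $A^S$ by $(1-t)A^S+t\mathbf 1_S/|S|$, where $0<t<1$. This makes the rule regular, and the value of $Z$ at the new vector is at least $(1-t)Z(A^S)$. Letting $t\downarrow0$ proves the formula for the infimum.

Finally, $\Delta_S$ is compact, so the minimax theorem gives, for each $a>0$,

$$\min_{A\in\Delta_S}\ \sup_{\bar x\in X_S,\,z\in X}A\cdot(\bar x-az)
=\sup_{\bar x\in X_S,\,z\in X}\ \min_{i\in S}(\bar x_i-az_i).$$

The left side is nonpositive exactly when $\alpha(S)\le a$. The right side is nonpositive exactly when the supremum in (5.3) is at most $a$. ∎

By (5.3), the unavoidable loss of a regular rule is the largest factor by which a lottery over strings beginning with some set $S$ can be improved for all classes of $S$ at once.

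## 6. Examples

### 6.1. A regular rule that improves on Smith's rule

Schedule one job of length 2 and four jobs of length 1 on two identical machines, without preemption. Let $x_i$ be the completion time of job $i$, and let a string code its list schedule. For nonnegative costs, some list schedule is optimal.

Record the completion time of the long job and the total completion time of the short jobs. The possible pairs for list schedules are

$$(2,9),\qquad(3,7),\qquad(4,6).$$

With weight 3 on the long job and weight 2 on each short job, their costs are 24, 23 and 24. Hence $\alpha(N)\le24/23$. Also,

$$\tfrac{10}{23}(2,9)+\tfrac{13}{23}(4,6)=\tfrac{24}{23}(3,7).$$

Averaging over permutations of the short jobs and using (5.3) gives $\alpha(N)=24/23$.

Every proper subset $S$ has $\alpha(S)=1$. To see this, give its short jobs weight 1. If $S$ contains the long job, give that job weight 2 when $S$ has three short jobs, and weight 1 otherwise.

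The best ratio of a regular rule is therefore exactly $24/23$. Smith's rule, which ranks jobs by cost divided by length, has ratio at least $14/13$, as is seen by taking costs equal to lengths. A discontinuous rule can select an optimal list for each cost, so continuity cannot be removed from Theorem 4.

### 6.2. Laws that cannot be made standard

Consider a single restless bandit together with the calibrating class $*$ of [15, Section 4]. Every deterministic stationary policy is a priority policy: rank its active states above $*$ and its passive states below. The system is thus completely indexable in the sense of Definition 1, and Corollary 1 applies.

Standard laws may nevertheless fail. In the three-state example of [15, Section 6.2], the policy active on $\{1,2\}$ has a negative active-time differential at state 1. Resting there once increases the total discounted active time.

A standard law $A$ for $S=\{3,*\}$ would make that policy optimal, which forces $A_*=0$. It would also make the always-active policy optimal, which then forces $A_3=0$. So no such law exists. The unrestricted coefficients in Theorem 1 are therefore needed, as is the condition on zero-cost classes in (P).

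### 6.3. The other hypotheses of Theorem 1

For $n\ge3$, choose vectors $x(\pi)$ that affinely span $\mathbb R^n$, and admit only priority policies. This system is completely indexable but has no nonzero invariant. Continuity and Markov structure cannot both be dropped.

Next take $n=3$ and three absorbing states, with available sets $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. Serving the larger label contributes $(1,0,0)$, and serving the smaller contributes zero. This Markov system is completely indexable, and its invariants are the vectors with $c_1=0$. Every other cost has exactly one optimal string, whereas each nonempty proper set begins two strings. Conclusion (i) of Theorem 1 can therefore fail when there are two independent invariants.

## 7. Concluding remarks

Under the hypotheses above, conservation laws are a consequence of index optimality as well as a means of proving it. For regular rules, the achievable region method also loses nothing in worst-case approximation ratio.

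The results have three limits. First, they concern whole families of objectives. Corollary 4 requires an index defined for all nonnegative costs, although it need be optimal only for some of them. Second, for systems that serve several classes at once, we have proved necessity only for continuous indices. Third, there are exponentially many sets $S$, and the proofs give no efficient way to calculate their coefficients. It would be useful to evaluate (5.2) for multiserver queues, since Section 6.1 shows that the resulting index can improve on the customary one.

## Appendix. The adaptive-greedy rule $\gamma^A$

**Input:** $c\ge0$.

**Initialization:** set $w:=c$, $\gamma:=0$, $S_1:=\operatorname{supp}c$ and $k:=1$.

**Loop:** while $S_k\ne\emptyset$:

1. set $y_k:=\min\{w_i/A_i^{S_k}:i\in S_k,\ A_i^{S_k}>0\}$, and let $i_k$ be the smallest class attaining the minimum;
2. set $\gamma_{i_k}:=y_1+\dots+y_k$ and $w:=w-y_kA^{S_k}$;
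3. set $S_{k+1}:=S_k\setminus\{i_k\}$ and $k:=k+1$.

**Output:** $\gamma^A(c):=\gamma$.
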